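\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings,times}
\theoremstyle{plain}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\alloc}{\texttt{allocate}}
\newcommand{\free}{\texttt{free}}
\newcommand{\var}[1]{\texttt{#1}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\rank}{\operatorname{rank}}

\title{Concurrent Variable-Size Allocation and Free in Constant Time\\ by Approximate First Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how $p$ asynchronous processes can allocate and free blocks of arbitrary sizes in a heap of $H$ words.
We give a deterministic allocator that takes $O(1)$ worst-case time per operation, using single-word read, write, and CAS.
It coalesces free space and places blocks by an approximate first-fit rule.
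If at most $M$ words are in use at a time and no request exceeds $n$ words, then every block lies in the first $(1+\varepsilon)(M+nK)(\log_2 n+3)$ words, where $K=p^2(\varepsilon^{-1}\log 2pH)^{O(1)}$, and no request fails if the heap is at least that large.
For large $n$ and $M\ge nK/\varepsilon$, this is within a factor $2+O(\varepsilon)$ of what any deterministic sequential allocator needs, even with unlimited time.
Sizes include one header word, and the allocator uses $O(N+K)$ further words, given a bound $N$ on the number of blocks in use.
This answers a question of Blelloch and Wei, who obtained constant time for blocks of a single size.
\end{abstract}

\section{Introduction}

Strings, arrays and hash tables need memory in pieces of many sizes.
A general-purpose allocator must therefore split free space, merge it again, and keep it from fragmenting.
Blelloch and Wei~\cite{bw} showed that asynchronous processes can allocate and free blocks of \emph{one} size in constant worst-case time, with $\Theta(p^2)$ additive space overhead.
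They left efficient wait-free allocation of variable-size blocks as an open problem.

In this problem the \emph{heap} is an array of $H$ words.
An \alloc$(s)$ returns a pointer to $s$ consecutive words that overlap no live block, and these words become a \emph{live} block.
It may instead report failure by returning $\bot$.
A \free$(x)$ is applied to a live block $x$ and ends its life.
Blocks never move.
The size $s$ counts one header word, which belongs to the allocator.
A request is \emph{active} from the invocation of its \alloc{} until the matching \free{} returns, or until the \alloc{} returns $\bot$.
For a given execution, $M$ is the largest total size of the requests active at one time, and $n$ is the largest size requested.
The \emph{footprint} is the length of the shortest prefix of the heap that contains every block returned.
Logarithms are to base two.

\begin{result}[Variable-sized Allocate/Free]\label{r:main}
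Fix $p$, $H$, a bound $N$ on the number of active requests, and $0<\varepsilon\le1$.
For some $K=p^2(\varepsilon^{-1}\log 2pH)^{O(1)}$, there is a deterministic linearizable implementation of \alloc{} and \free{} for $p$ processes and all sizes $1\le s\le H$, with
\begin{enumerate}
\item plain pointers as references;\label{i:ptr}
\item $O(1)$ worst-case time per operation, with a constant independent of $s$, $p$, $H$, $N$ and $\varepsilon$;\label{i:time}
\item approximate first-fit placement: sizes are rounded up by a factor of at most $1+\varepsilon$, and at most $K$ blocks are held in reserve at any time. Except for the initial reserve, a block of $\sigma$ words is placed at address $a$ only if, at that moment, every interval of $\sigma$ words starting below $a/(1+\varepsilon)$ meets a reserved block or the block of an active request;\label{i:fit}
\item a footprint of at most
\[
(M+nK)\cdot\min\bigl\{(1+\varepsilon)(\log n+3),\ 7(\log(N+K)+2)\bigr\},
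\]
and no failed request if $H$ is at least this quantity;\label{i:foot}
\item $O(N+K)$ words of metadata outside the heap;\label{i:meta}
\item only single-word (pointer-width) read, write, and CAS on shared memory.\label{i:cas}
\end{enumerate}
\end{result}

The algorithm is not told $M$ or $n$.
It uses no unbounded counters, and it never reads or writes a heap word other than the header of a live block.

Some fragmentation is unavoidable.
Robson~\cite{robson74} proved that when $n\le M$ are powers of two, every deterministic sequential allocator can be forced to a footprint of $M(1+\frac12\log n)-n+1$.
So for $\log n\ge1/\varepsilon$ and $M\ge nK/\varepsilon$, Property~\ref{i:foot} is optimal up to a factor $2+O(\varepsilon)$.
In that range it also matches, up to a factor $1+O(\varepsilon)$, Robson's upper bound for sequential first fit~\cite{robson77}.
Property~\ref{i:fit} says more than a worst-case bound does.
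In every execution, a placement extends the used part of the heap only when the space well below it has no room.

The additive term $nK$ plays the role of the $\Theta(p^2)$ spare blocks in~\cite{bw}.
Its dependence on $n$ can be removed if operations on large blocks may take longer.

\begin{result}[Large Blocks]\label{r:large}
In the setting of Result~\ref{r:main}, fix also a threshold $1\le\tau\le H$.
Property~\ref{i:foot} holds with $\min\{n,\tau\}K$ in place of $nK$ if operations on blocks of more than $\tau$ words are allowed $O(K)$ time.
All other properties are unchanged.
\end{result}

With $\tau=\min\{K,H\}$, the additive term is at most $K^2$.
An operation on $s$ words then takes $O(1)$ time for $s\le K$, and otherwise no more time, asymptotically, than writing the block once.

There are two obvious approaches, and neither gives these results.
One runs a fixed-size allocator for each size class.
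This takes constant time and $O(M\log n)$ space plus an additive term, but memory freed in one class is lost to all others.
A program that fills and empties the classes one after another then consumes $\Theta(M)$ words \emph{per class}, whereas our footprint on it is $O(M+nK)$ (Section~\ref{s:foot}).
The other approach runs a sequential allocator in a universal construction such as P-SIM~\cite{psim}, which costs $\Omega(p)$ time per operation.
Batching does not hide this cost as it does in~\cite{bw}.
Each freed block has its own neighbors to merge with, and $p$ processes create such work $p$ times faster than one sequential allocator can perform it.

Our algorithm gives the heap to a \emph{parallel} program, the manager, which releases and places blocks in large batches using constant work per block.
No process is dedicated to running it.
Each operation contributes a constant number of instructions to a simulation of the manager, and the simulation wastes only a constant factor of these instructions under any schedule.
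The manager therefore keeps pace with the operations, whether one process is running or all of them.
Processes receive and return blocks in small private arrays.
A second, sequential program exchanges these arrays quickly enough for each individual process.
The constants and the polylogarithmic factor in $K$ are large, so the contribution is theoretical.

Section~\ref{s:model} gives the model and Section~\ref{s:related} discusses earlier work.
Section~\ref{s:alg} proves Results~\ref{r:main} and~\ref{r:large}, and Section~\ref{s:concl} lists open questions.

\section{Model}\label{s:model}

We use asynchronous shared memory with $p$ processes, any of which may be delayed or crash.
A word can hold the address of any heap or metadata word.
Shared words support read, write, and compare-and-swap (CAS).
Local instructions are those of a word RAM with multiplication and division, so the most significant set bit of a word can be found in constant time~\cite{fw}.
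Time counts local and shared instructions, and space counts local and shared words.
We do not charge for setting up the initial state.
Correctness means linearizability~\cite{hw}, and a worst-case time bound implies wait-freedom.

We also use LL/SC objects.
An LL reads an object and creates a \emph{link} to it.
A later SC by the same process stores a new value if and only if no SC on that object has succeeded since the LL.
A VL tests the same condition without storing anything.
By Result~1 of~\cite{llsc}, $S$ such objects of $L$ words each, with at most $k$ links outstanding per process, can be implemented from pointer-width read, write, and CAS with $O(L)$ time per operation and $O((S+kp^2)L)$ space.
In that implementation an unwanted link is dropped by clearing its announcement.
We have $k,L=O(1)$ throughout, so we treat LL, VL and SC as single instructions.

A \emph{machine} is a deterministic program for a synchronous PRAM with concurrent reads and exclusive writes.
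Each of its processors has $O(1)$ registers.
Besides its own cells, a machine may read \emph{inputs}, which are shared words written by processes or cells of another machine.

\section{Related Work}\label{s:related}

\subsection{Concurrent Memory Allocation}

Hoard~\cite{hoard} and the lock-free allocators that follow it~\cite{michael,nbmalloc} divide memory into superblocks, each serving one size class.
Memory changes class only when a whole superblock is empty.
Marotta et al.~\cite{nbbs} give a non-blocking buddy system, which does coalesce, but whose operations traverse a tree.
Stellwag, Krainz and Schr\"oder-Preikschat~\cite{stellwag} give a wait-free allocator based on a helping queue.
Constant worst-case time is achieved for fixed-size blocks in~\cite{bw}.
We know of no earlier concurrent allocator that coalesces and has constant worst-case time.

Our private arrays are the magazines of Bonwick and Adams~\cite{magazines}.
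Refilling them a few instructions at a time, ahead of need, follows~\cite{bw}.

\subsection{Sequential Fragmentation Bounds}

Robson~\cite{robson77} showed that first fit needs at most $M\log n+O(M)$ words, while best fit can need $\Omega(Mn)$.
Luby, Naor and Orda~\cite{lno} bounded first fit by $O(M\log N)$.
Section~\ref{s:foot} adapts both bounds to approximate placement.
Brent~\cite{brent} implements exact first fit in logarithmic time.
TLSF~\cite{tlsf} achieves constant time by classifying gaps by their approximate size, without regard to address, and we borrow its size classes.
Brodal, Demaine and Munro~\cite{bdm} give a constant-time buddy system.
All of these algorithms are sequential.

\subsection{Cooperative Simulation}

Running a PRAM program on unreliable processors by repeatedly solving the Write-All problem is a classical technique~\cite{ks,kps}, and work-optimal deterministic solutions are known when there are enough tasks~\cite{malewicz,kowalski}.
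Result~\ref{r:machine} below belongs to this line of work.
We prove it directly because we need bounded tags, inputs that change, and a bound for each individual process.
Passing concurrent requests to a batch-parallel structure is the idea of implicit batching~\cite{batching}.
There a caller waits for its batch, whereas in Result~\ref{r:main} it never does.
Charging background memory management to each allocation goes back to Baker~\cite{baker}.

\section{Wait-free Variable-sized Memory Allocation}\label{s:alg}

We describe one algorithm with a threshold $\tau$.
Taking $\tau=H$ gives Result~\ref{r:main}.
Let $\delta=2^{-\beta}$ be the largest power of two that is at most $\varepsilon/(8(\log H+3))$, and let
\[
\Lambda=\lceil\delta^{-1}\log(2pH)\rceil .
\]
We will have $K=\Theta(p^2\Lambda^7)$.

Call a positive integer \emph{round} if it equals $u2^e$ for integers $u<2^{\beta+1}$ and $e\ge0$.
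Let $\up(x)$ be the least round number that is at least $x$, and let $\rank(x)$ count the round numbers that are at most $x$.
Both take constant time to compute.
We use the following immediate facts.
\begin{itemize}
\item $\up(x)\le(1+\delta)x$ for $x\ge1$, and $\rank(2H)=O(\Lambda)$.
\item If $0\le y\le a$ are integers of equal rank, then $a\le(1+\delta)y$.
\item The next round number after a round number $\sigma$ exceeds $(1+\delta/2)\sigma$.
\end{itemize}

Section~\ref{s:machine} shows how processes run a machine together.
Section~\ref{s:heap} gives the machine's heap structure, Section~\ref{s:trays} connects it to the operations, and Section~\ref{s:foot} bounds the footprint.

\subsection{Shared Machines}\label{s:machine}

\begin{result}[Shared Machine]\label{r:machine}
For any machine with $S$ cells and $P$ processors, $P$ a power of two, there is a non-terminating routine \var{run}, which each process may suspend and resume at will, such that
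\begin{enumerate}
\item the execution divides into consecutive intervals, one per machine step, and the reads and then the writes of a step take effect within its interval;\label{m:safe}
\item within one interval, each process executes $O(P)$ instructions of \var{run};\label{m:each}
\item within one interval, all processes together execute $O(P+p^2\log 2P)$ instructions of \var{run};\label{m:all}
\item any process can read a machine cell in $O(1)$ time, and the space is $O(S+P+p^2)$.\label{m:space}
\end{enumerate}
\end{result}

Properties~\ref{m:each} and~\ref{m:all} are progress guarantees: once that many instructions have been executed, the step is over.

Every cell and register of the machine is an LL/SC object.
A machine step is simulated in two \emph{phases}, counted by an LL/SC object \var{Phase} that starts at $0$.
In an even phase, task $j$ computes the $O(1)$ writes made by the next instruction of processor $j$, including those to its registers, and saves them in a record \var{rec[j]}.
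In the following odd phase, task $j$ performs these writes.
Records carry a phase number as a tag, initially $-2$.

The $P$ tasks are the leaves of a complete binary tree.
Each node has an integer status, initially $0$.
In phase $f$, a node is \emph{claimed} if its status is at least $3f+1$, and \emph{done} if its status is $3f+2$.
Figure~\ref{f:run} gives the code, with one rule left implicit.
After every read or LL, and at least once in every $O(1)$ instructions, the process performs VL(\var{Phase}).
If this fails, it drops its links and restarts the outer loop.
Thus a process acts only on values read during its own phase $f$.
It may still execute one SC after that phase has ended, and we call such an SC \emph{late}.

\begin{figure}[t]
\begin{lstlisting}
void run() {
  while (true) {
    $f$ = LL(Phase);
    V = all nodes at depth $d_0=\min\{\lceil\log p\rceil,\log P\}$;
    for (d = $d_0$; d <= $\log P$; d++) {
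      for (v in V) if (raise(v, $3f+1$)) finish(v);   // claiming pass
      remove from V the nodes that are done;
      if (d < $\log P$) V = children of the nodes in V; }
    for (v in V) finish(v);
    SC(Phase, $f+1$); } }

void finish(Node v) {
  for (u in the subtree of v, in post-order) {
    if (u is leaf j) task(j);
    raise(u, $3f+2$); } }

bool raise(Node u, int x) {
  while (LL(status[u]) < x) if (SC(status[u], x)) return true;
  return false; }

void task(int j) {
  raise leaf j and internal node j (if it exists) to $3f$;
  if ($f$ is even) {
    if (LL(rec[j]).tag != $f$) {
      W = writes made by the next instruction of processor j;
      SC(rec[j], <$f$, W>); } }
  else for (<c, y> in rec[j].W) if (LL(c) != y) SC(c, y); }
\end{lstlisting}
\caption{Running a machine cooperatively}\label{f:run}
\end{figure}

\begin{proof}[Proof of Result~\ref{r:machine}]
\emph{Statuses.}
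Every successful SC on a status increases it, even a late one.
A late SC stores at most $3f-1$ during phase $f$, so it neither claims a node nor makes it done.
Because \var{finish} works in post-order, all descendants of a done node are done, and their tasks have been performed.
A process reaches the SC on \var{Phase} only when every leaf is done.
Hence all tasks of a phase are performed before it ends.

The tasks of phase $f-1$ raise every status to at least $3f-3$.
During phase $f$ all statuses therefore lie in $[3f-3,3f+2]$.
Each failed SC in \var{raise} witnesses an increase, so \var{raise} takes $O(1)$ time.
It also follows that statuses, tags and \var{Phase} can be stored modulo $12$.

\emph{Property~\ref{m:safe}.}
We show by induction on $f$ that no late SC on a record or machine cell succeeds.

Let $f$ be even.
By induction, the machine's cells do not change during the phase.
The first successful SC on \var{rec[j]} sets its tag to $f$, and its writes were computed from reads made within the phase.
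Any other SC on \var{rec[j]} prepared in this phase follows an LL that saw the old tag.
The tag changes before the phase ends, so that SC fails.

Let $f$ be odd.
The records are now fixed.
Since writes are exclusive, all SCs prepared for a cell $c$ store the same value $y$.
After task $j$, the cell holds $y$ whether or not the task's own SC succeeded.
An SC is prepared only after an LL that saw a value other than $y$.
The cell changes before the phase ends, so such an SC cannot succeed late.

The two phases thus perform exactly one machine step.

\emph{Property~\ref{m:each}.}
A process notices a new phase within $O(1)$ instructions.
Within a phase, it finishes disjoint subtrees and handles each node $O(1)$ times.
It then executes the SC on \var{Phase}, after which the phase is over.

\emph{Property~\ref{m:all}.}
Fix a phase and a depth $d\ge d_0$.
Consider the first moment at which some process $q$ completes its claiming pass at depth $d$, and let $U_d$ be the set of nodes at depth $d$ that are not done then.
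A node at depth $d$ outside $q$'s list has a done ancestor, so it is done.
Every node in $q$'s list is claimed.
If such a node is not done, the unique process that claimed it is still finishing it.
A process finishes one node at a time, so $|U_d|\le p$.

Every process filters its depth-$d$ list after that moment, and so retains a subset of $U_d$.
Consequently at most $2p$ nodes are claimed at depth $d+1$, each of them once.
If there is a depth below $d_0$, then $2^{d_0}\ge p$.
The total cost of finishing claimed nodes is therefore
\[
O\Bigl(P+\sum_{d=d_0+1}^{\log P}2p\cdot P/2^{d}\Bigr)=O(P).
\]
In addition, each process spends $O(p)$ time per depth on its lists, and $O(p)$ time in the last loop.

\emph{Property~\ref{m:space}.}
A cell is read by an LL whose link is then dropped.
There are $O(S+P)$ LL/SC objects, and each process has a list of $O(p)$ nodes.
\end{proof}

\subsection{Shared Heap}\label{s:heap}

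We now work sequentially, with a set of disjoint \emph{occupied} blocks in the heap.
A \emph{release} removes a block from this set.
A \emph{$\delta$-first-fit placement} of size $\sigma$ adds an unoccupied interval $[a,a+\sigma)$ such that no unoccupied interval of $\sigma$ words starts at an address $y$ with $(1+\delta)y<a$.
It fails only if the heap has no unoccupied interval of $\sigma$ words.

\begin{result}[Batch First Fit]\label{r:batch}
Let $\log P=O(\Lambda)$.
A machine with $P$ processors and $O(N'+\Lambda^2(B+P))$ cells can maintain up to $N'$ occupied blocks under batches of $L\le B$ releases and placements of round sizes at most $\up(H)$, such that
\begin{enumerate}
\item a batch takes $O(L/P+\Lambda^4)$ steps;
\item its outcome is that of performing the releases, and then the placements one at a time in some order, each by $\delta$-first fit;
\item each occupied block is named by a descriptor whose address and length fields stay fixed until it is released.
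\end{enumerate}
\end{result}

We use two standard routines.
Prefix sums or prefix maxima of $x$ items take $O(x/P+\log P)$ steps.
Grouping $x$ items by a key with $G$ possible values takes $O(x/P+G+\log P)$ steps and $O(x+GP)$ cells: each processor counts the keys in its share, and prefix sums of the counts give the output positions.

\paragraph{Representation.}
The heap is partitioned into \emph{extents}, which are the occupied blocks and the maximal \emph{gaps} between them.
There are at most $2N'+1$ extents.
Each has a descriptor, and the descriptors form a doubly linked list in address order.
Unused descriptors are kept in an array stack.

The \emph{position} of a gap is the rank of its first address plus the rank of its last address.
If a gap $u$ lies to the left of a gap $v$, the four ranks involved are nondecreasing from left to right.
So the position of $u$ is at most that of $v$, and equality implies that all addresses in $u$ and $v$ have the same rank.

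We keep one \emph{bucket} for each pair consisting of a position and the rank of a length.
There are $O(\Lambda^2)$ buckets.
A gap can hold a block of round size $\sigma$ exactly when its length has rank at least $\rank(\sigma)$.

A bucket is a stack of gaps, stored without holes in linked pages of $B$ cells.
Unused pages are kept in a common list.
Each gap records the cell that holds it.
Pushing or popping $x=O(B)$ gaps touches $O(1)$ pages and takes $O(x/P+1)$ steps.
To delete $x$ specified gaps from a bucket, mark them and pop $x$ entries.
The unmarked entries popped are as many as the marked entries left behind.
Pair them by prefix sums, and overwrite the latter with the former.

To insert or delete $x$ gaps across all buckets, group them by bucket and treat the buckets in turn.
This takes $O(x/P+\Lambda^3)$ steps.
Each bucket has at most one partly filled page, which gives the space bound.

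\paragraph{Releases.}
Let $X$ consist of the released blocks and the gaps adjacent to them, so $|X|\le3L$.
A gap between two released blocks is listed by its left neighbor only.
Delete the gaps of $X$ from their buckets.
It remains to merge each run of consecutive members of $X$ into one gap.

Runs can be long, so we break symmetry using addresses, in the manner of deterministic coin tossing~\cite{cv}.
The \emph{level} of an extent is the index of the highest bit in which its starting address differs from that of its predecessor.
Levels refer to the list as it was before any merging, and we compute them only for members of $X$ whose predecessor is also in $X$.
Group these members by level.
For $e=0,1,\dots,\lfloor\log H\rfloor$, in parallel, merge each one of level $e$ into its current predecessor.

These simultaneous merges do not interfere.
To see this, let $u$ precede $v$, both of level $e$, and let $v'$ be the original predecessor of $v$.
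Bit $e$ is $1$ in the address of $u$ and $0$ in the address of $v'$, and $v'$ is not to the left of $u$.
Hence these two addresses differ in a bit higher than $e$.
Some extent strictly between $u$ and $v$ therefore has level greater than $e$.
It has not yet been merged away, so $u$ is not the current predecessor of $v$.

Each merge writes the length and successor of one descriptor and the predecessor of another, and no field is written twice at one level.
Finally, insert the surviving members of $X$ into their buckets and recycle the other descriptors.
The releases take $O(L/P+\Lambda^3)$ steps in total.

\paragraph{Placements.}
Group the placements by size and treat the $O(\Lambda)$ sizes in turn.
Suppose $x$ blocks of size $\sigma$ are still wanted.
Visit the buckets whose gaps can hold $\sigma$ words, in order of nondecreasing position, until $x=0$.

At each bucket, pop $x$ gaps, or all of them if there are fewer.
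A gap of length $\ell$ has room for $\lfloor\ell/\sigma\rfloor\ge1$ blocks.
Fill the popped gaps in the order popped, each from its left end, until $x$ blocks are made or the gaps are used up, and decrease $x$ accordingly.
Prefix sums give the number of blocks in each gap, and prefix maxima tell each new block which gap it belongs to.
All new descriptors can then be written and linked in parallel.
Since gaps are not adjacent, these writes are exclusive.
Set aside the remainders and any unused popped gaps, and insert them into their buckets when size $\sigma$ is finished.

A visit that leaves $x>0$ has emptied its bucket and has made at least one block from each gap popped.
So the number of gaps popped for size $\sigma$ is at most twice the number of blocks wanted.
Each visit has $O(\log P)$ overhead, and there are $O(\Lambda^3)$ visits over all sizes.
The placements thus take $O(L/P+\Lambda^4)$ steps.
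If $x>0$ after the last bucket, no gap can hold $\sigma$ words, and the remaining placements fail.

To check the placement rule, order the new blocks as they were filled.
Suppose one is cut at address $a$ from a popped gap $v$ while an unoccupied interval of $\sigma$ words starts at $y<a$.
What remains of $v$ starts at $a$, and the remainders of earlier gaps are shorter than $\sigma$.
So the interval lies in an untouched gap $u$ to the left of $v$.
All suitable buckets of smaller position are empty, so $u$ and $v$ have the same position.
Then $y$ and $a$ have equal rank, and $a\le(1+\delta)y$.
This proves Result~\ref{r:batch}.

\subsection{Private Trays}\label{s:trays}

We run two machines by Result~\ref{r:machine}.
The \emph{manager} maintains the heap of Result~\ref{r:batch}.
Its number of processors $P$ is the least power of two that is at least $p^2\log 2p$, so one of its steps costs $O(P)$ instructions over all processes.
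The \emph{dispatcher} has one processor, so any single process can complete one of its steps in $O(1)$ instructions.

A size is \emph{small} if it is at most $\up(\tau)$.
There is one \emph{channel} for each small round size and one more for freed blocks.
Let $C=O(\Lambda)$ be the number of channels.
A \emph{tray} is an array of $g$ cells, each able to hold a descriptor.
Trays of a size channel are written by the manager and read by processes.
Trays of the free channel are written by processes and read by the manager.

In each channel, every process has two \emph{boxes} holding one tray each, and $Q$ more trays sit in a ring.
An operation on a small block uses the next cell of its current tray.
When that tray is used up, the process \emph{hands it in} by switching to its other box.
The dispatcher exchanges the used tray for the one at the head of the ring.
The manager later \emph{services} the used tray, by refilling it or by releasing its blocks.
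Figure~\ref{f:ops} gives the code.
The boxes, rings, \var{head} and \var{seen} are dispatcher cells, \var{tail} belongs to the manager, and the bit \var{cur[i][c]} is written only by process $i$.
All counters and bits start at $0$.

\begin{figure}[t]
\begin{lstlisting}
block* allocate(int s) {                          // process i
  if ($\up(s)$ is not small) d = slow_call(<place, $\up(s)$>);
  else { help(); c = channel of $\up(s)$;
         d = box[i][c][cur[i][c]][pos[c]]; advance(c); }
  if (d == $\bot$) return $\bot$;
  heap[d.address] = d; return d.address; }        // write the header

void free(block* x) {
  d = heap[x];
  if (d.length is not small) slow_call(<release, d>);
  else { help(); c = free channel;
         box[i][c][cur[i][c]][pos[c]] = d; advance(c); } }

void help() { resume run() of each machine for $\kappa$ instructions; }
void advance(c) { if (++pos[c] == $g$) { pos[c] = 0; flip cur[i][c]; } }

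dispatcher: forever, for each pair (i, c):        // one pass is a sweep
  if (cur[i][c] != seen[i][c]) {
    swap(box[i][c][seen[i][c]], ring[c][head[c] mod $Q$]);
    head[c]++; flip seen[i][c]; }

manager: forever:                                 // one pass is a round
  top[c] = head[c] for each c; read the slow requests;  // reading stage
  the trays at ring positions tail[c], ..., top[c]-1 are due;
  run one batch, consisting of the slow requests,
    a release for each cell of a due tray of the free channel, and
    a placement for each cell of a due tray of a size channel;
  write each placement's descriptor, or $\bot$, to its cell;
  answer the slow requests; tail[c] = top[c] for each c;
\end{lstlisting}
\caption{Allocate, free, and the two machines}\label{f:ops}
\end{figure}

In \var{slow\_call}, the process writes its request to its own register and flips a request bit.
It then resumes the manager's \var{run} until the manager has written an answer and flipped a matching bit.
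There are no slow calls when $\tau=H$.

\paragraph{Parameters.}
A sweep of the dispatcher has $O(pC)$ steps.
By Property~\ref{m:each} of Result~\ref{r:machine}, we can choose $g=\Theta(pC)$ so that every process executes fewer than $g$ instructions of the dispatcher's \var{run} during any two consecutive sweeps.
Set
\[
B=\max\{P\Lambda^4,\ 8pCg\}=O(p^2\Lambda^5),\qquad Q=\lfloor B/g\rfloor+1 .
\]
The \emph{load} of a round is the size of its batch.
By Results~\ref{r:machine} and~\ref{r:batch}, there is an absolute constant $\alpha\ge1$ such that a round of load at most $B$ contains at most $\alpha B$ instructions of the manager's \var{run}.
The same bound holds for a reading stage, whatever the load.
Set $\kappa=\lceil8\alpha\rceil$, which is also an absolute constant.

Each channel has $T=(Q+2p)g=O(B)$ tray cells.
Let $F=1+2TC/\delta$.
Choose $K=\Theta(p^2\Lambda^7)$, independent of $\tau$, with $F+T\le K/2$.
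In particular, there are at most $K/2$ tray cells in all.

\paragraph{Initial state.}
The trays of size $\sigma$ initially hold $T$ consecutive blocks starting at address $F\sigma$.
We call these blocks \emph{seeds}.
If they do not all fit in the heap, the trays hold $\bot$ instead.
Seeds of different sizes are disjoint, because the next round size exceeds $(1+\delta/2)\sigma$ and $F\delta/2\ge T$.
Spreading the seeds out is what lets us serve every size at once without knowing $n$: seeds of sizes that are never requested stay out of the way of the others.

The next two lemmas show that no operation ever has to wait for a tray.

\begin{lemma}\label{l:box}
A tray handed in by a process is exchanged before that process next hands in a tray of the same channel.
\end{lemma}
\begin{proof}
By induction, all its earlier trays of this channel have been exchanged.
The dispatcher therefore notices this one, and completes the exchange, in the current sweep or the next.
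Before handing in another tray, the process performs $g$ further calls to \var{help}.
By the choice of $g$, both sweeps are over by then.
\end{proof}

\begin{lemma}\label{l:ring}
Every round has load at most $B$, and $\var{head[c]}-\var{tail[c]}<Q$ always holds.
Hence every tray that the dispatcher takes from a ring has been serviced since it was last used.
\end{lemma}
\begin{proof}
Consider a time window containing at most $2\alpha B$ instructions of the manager's \var{run}.
Each use of a tray cell by a process is preceded by $\kappa$ such instructions of its own operation.
Except for one operation per process, these instructions lie inside the window.
So processes use at most $B/4+p$ cells in the window.

They therefore hand in at most $(B/4+p)/g+pC$ trays.
By Lemma~\ref{l:box}, at most $pC$ more were awaiting exchange when the window began.
If $E$ is the number of increments of \var{head} counters in the window, then
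\begin{equation}\label{e:window}
Eg+p\le B/4+2p+2pCg\le B .
\end{equation}

We now use induction on time.
At any moment of round $r$, each exchange counted by $\var{head[c]}-\var{tail[c]}$ was completed after round $r-1$ began, or after the execution began if $r=1$.
Round $r-1$ has load at most $B$.
So \eqref{e:window} applies to the window formed by that round and the reading stage of round $r$.
Since there are at most $p$ slow requests, round $r$ has load at most $B$.

It follows that \eqref{e:window} also applies to the window extended to any moment of round $r$.
This gives $\var{head[c]}-\var{tail[c]}\le B/g<Q$.
When the dispatcher makes exchange number $h$ of a channel, the slot holds either an initial tray or the tray deposited by exchange $h-Q$.
The latter has been serviced, because $h-Q<\var{tail[c]}$.
\end{proof}

In particular, due trays stay in their ring slots until serviced, and the ring counters can be stored modulo $Q$.

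\paragraph{Correctness and cost.}
We regard the releases and placements of a batch as happening, in their sequential order, at the end of its reading stage.
Linearize an \alloc{} when it reads its tray cell or answer.
Linearize a \free{} when it writes its tray cell or flips its request bit.

By the two lemmas, each seed or placement is delivered to at most one \alloc{}.
A block is released at most once per delivery, and only after its \free{} is linearized.
So distinct live blocks lie in distinct occupied blocks, which are disjoint.
This proves linearizability.

An occupied block either belongs to an active request or is \emph{reserved}.
A reserved block is assigned to an unused cell of a size tray, or sits in a cell of a free tray awaiting release.
A large block is never reserved, because its request stays active until the manager has released it.
Each tray cell accounts for at most one reserved block, so there are at most $K/2$ of them.
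Together with Result~\ref{r:batch}, this proves Property~\ref{i:fit} of Result~\ref{r:main}.
Note that a small block is placed before the call that receives it, and likewise a returned $\bot$ may reflect an earlier failure.

An operation on a small block executes $O(\kappa)=O(1)$ instructions.
A slow call is answered by the end of the next round, and so takes $O(B)=O(K)$ time.
The heap structure has $N'=N+K$, so it takes $O(N+K)$ cells.
The trays and both simulations add $O(K)$ words.
This proves Properties~\ref{i:ptr}, \ref{i:time}, \ref{i:meta} and~\ref{i:cas}, and the time bound of Result~\ref{r:large}.

\subsection{Footprint}\label{s:foot}

Let $\nu=\min\{n,\tau\}$ and $M^*=(1+\delta)M+\nu K$.
Call a seed \emph{dormant} if it is larger than $\up(\nu)$, and call all other blocks \emph{ordinary}.
Dormant seeds exist only if $n<\tau$.
They are then larger than $\up(n)$, so their channels are never used and they are larger than every placement.

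A reserved ordinary block has at most $2\nu$ words.
By the accounting above, the occupied ordinary blocks, together with a block about to be placed, have total size at most $M^*$.
An ordinary seed ends at or below $(F+T)\cdot2\nu\le M^*$.

If $H$ is less than the bound claimed in Property~\ref{i:foot}, there is nothing to prove.
Otherwise $H\ge M^*$, so all ordinary seeds exist.
We treat a failed placement of size $j$ as a placement at $a=H-j+1$.
It obeys the $\delta$-first-fit inequality and ends beyond $H$.
It thus suffices to bound the end $a+j$ of every placement, which also shows that none fails.

Consider a placement of size $j$ at address $a$.
Say that an occupied block \emph{covers} a real number $y\ge0$ if it meets $[\lfloor y\rfloor,\lfloor y\rfloor+j)$.
A block of size $s$ covers a set of measure at most $s+j-1$, and it ends above every point that it covers.

\begin{lemma}\label{l:cover}
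For every $0\le Y\le a/(1+\delta)$, ordinary blocks cover all of $[0,Y)$ except a set of measure at most $\delta Y$.
\end{lemma}
\begin{proof}
By the placement rule, every point of $[0,Y)$ is covered by some block.
A dormant seed of size $\sigma>j$ starts at or above $F\sigma$.
It covers a point of $[0,Y)$ only if $(F-1)\sigma<Y$, and it covers measure less than $2\sigma$.
There are at most $TC$ seeds, so together they cover at most $2TCY/(F-1)=\delta Y$.
\end{proof}

The first bound follows Robson's argument for exact first fit~\cite{robson77}.

\begin{lemma}\label{l:size}
Every ordinary block ends at or below $(1+\varepsilon)(M+\nu K)(\log n+3)$.
\end{lemma}
\begin{proof}
Let $h_k=1+\frac12+\dots+\frac1k$, with $h_0=0$, and put
\[
A=\frac{M^*}{\ln2-2\delta h_{\up(n)}},\qquad Z_k=Ah_k .
\]
Since $\up(n)\le2n$, we have $h_{\up(n)}\le(\log n+3)\ln2$.
By the choice of $\delta$, the denominator of $A$ is at least $(1-\varepsilon/4)\ln2$.
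Hence $Z_{\up(n)}\le M^*(\log n+3)/(1-\varepsilon/4)$, which is at most the stated bound.

We claim that each ordinary block of size $j$ ends at or below $Z_j$.
This holds for seeds, because $Z_j\ge M^*$.
Suppose it first fails for a placement with $a+j>Z_j$.
Apply Lemma~\ref{l:cover} with $Y=(Z_j-j)/(1+\delta)\ge Z_j-j-\delta Z_j$.
It shows that ordinary blocks cover $[0,Z_j)$ except for a set of measure at most $j+2\delta Z_j$.

For $1\le k\le j$, give the interval $[Z_{k-1},Z_k)$ weight density $k/(k+j-1)$, which is at most $1$ and nondecreasing in $k$.
By the claim for earlier blocks, an ordinary block that covers a point of this interval has size at least $k$.
So a block of size $s$ covers only points of density at most $s/(s+j-1)$, and covers weight at most $s$.
The total weight is
\[
\sum_{k=1}^{j}\frac Ak\cdot\frac{k}{k+j-1}=A\sum_{i=j}^{2j-1}\frac1i>A\ln2 .
\]
The ordinary blocks already occupied therefore have total size greater than $A\ln2-j-2\delta Z_j\ge M^*-j$.
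With the new block the total exceeds $M^*$, a contradiction.
\end{proof}

\begin{lemma}\label{l:count}
Every ordinary block ends at or below $7(M+\nu K)(\log(N+K)+2)$.
\end{lemma}
\begin{proof}
At most $k=\min\{N+K,H\}$ blocks are occupied at a time.
Put $\gamma=(1+\delta)/(1-\delta)$ and $W_i=4(i+1)\gamma^{i+1}M^*$.
We show by induction on time that, for every $i\ge0$, each ordinary block of size at most $2^iM^*/k$ ends at or below $W_i$.
This holds for seeds.

For a placement of size $j$ at $a$, take the least $i\ge0$ with $j\le2^iM^*/k$.
By Lemma~\ref{l:cover}, ordinary blocks cover measure at least $a/\gamma$.
If $i=0$, they cover at most $M^*+kj\le2M^*$, so $a+j\le3\gamma M^*\le W_0$.
If $i>0$, an ordinary block covering a point at or above $W_{i-1}$ has size more than $j/2$, so it covers less than three times its size.
Then $a/\gamma\le W_{i-1}+3M^*$, and $a+j\le\gamma(W_{i-1}+4M^*)\le W_i$.

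Since $j\le M^*$, we only need $i\le\lceil\log k\rceil$.
For these $i$ we have $\gamma^{i+1}\le e^{3\delta(\log H+2)}<3/2$.
Thus $W_i\le6M^*(\log k+2)$, and the lemma follows from $\delta\le1/24$.
\end{proof}

Only ordinary blocks are returned, so Lemmas~\ref{l:size} and~\ref{l:count} give Property~\ref{i:foot}.
This completes the proofs of Results~\ref{r:main} and~\ref{r:large}.

Lemma~\ref{l:cover} also gives better bounds for particular programs.
Consider the one from the introduction, which uses one size at a time, in increasing order, and frees all blocks of a size before moving on.
A placement of size $j$ is caused by an earlier request of that rounded size, so all blocks of active requests have size at least $j$.
They cover measure $O(M)$, and the reserved ordinary blocks cover $O(nK)$.
The footprint is therefore $O(M+nK)$.

\section{Conclusion}\label{s:concl}

Variable-size allocation with coalescing can be done in constant worst-case time from single-word read, write, and CAS.
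With $O(N+K)$ words of metadata, and at the price of adding $nK$ to the memory in use, the footprint meets the worst-case bound of sequential first fit up to a factor $1+\varepsilon$ and lower-order terms.
We have not shown that $K=p^2(\varepsilon^{-1}\log2pH)^{O(1)}$ is necessary, and a much smaller value would be needed in practice.
Our placements also follow first fit on a sequence in which requests are anticipated and frees are delayed.
It remains open whether a constant-time allocator can compete with sequential first fit on the original sequence, execution by execution.

\begin{thebibliography}{99}\small
\bibitem{batching} K. Agrawal, J. T. Fineman, K. Lu, B. Sheridan, J. Sukha, and R. Utterback. Provably good scheduling for parallel programs that use data structures through implicit batching. \emph{SPAA}, 2014.
\bibitem{baker} H. G. Baker. List processing in real time on a serial computer. \emph{Commun. ACM} 21(4), 1978.
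\bibitem{hoard} E. D. Berger, K. S. McKinley, R. D. Blumofe, and P. R. Wilson. Hoard: a scalable memory allocator for multithreaded applications. \emph{ASPLOS}, 2000.
\bibitem{bw} G. E. Blelloch and Y. Wei. Concurrent fixed-size allocation and free in constant time. arXiv:2008.04296, 2020.
\bibitem{llsc} G. E. Blelloch and Y. Wei. LL/SC and atomic copy: constant time, space efficient implementations using only pointer-width CAS. \emph{DISC}, 2020. arXiv:1911.09671.
\bibitem{magazines} J. Bonwick and J. Adams. Magazines and Vmem: extending the slab allocator to many CPUs and arbitrary resources. \emph{USENIX ATC}, 2001.
\bibitem{brent} R. P. Brent. Efficient implementation of the first-fit strategy for dynamic storage allocation. \emph{ACM TOPLAS} 11(3), 1989.
\bibitem{bdm} G. S. Brodal, E. D. Demaine, and J. I. Munro. Fast allocation and deallocation with an improved buddy system. \emph{Acta Informatica} 41, 2005.
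\bibitem{cv} R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control} 70(1), 1986.
\bibitem{psim} P. Fatourou and N. D. Kallimanis. A highly-efficient wait-free universal construction. \emph{SPAA}, 2011.
\bibitem{fw} M. L. Fredman and D. E. Willard. Surpassing the information theoretic bound with fusion trees. \emph{JCSS} 47(3), 1993.
\bibitem{nbmalloc} A. Gidenstam, M. Papatriantafilou, and P. Tsigas. NBmalloc: allocating memory in a lock-free manner. \emph{Algorithmica} 58, 2010.
\bibitem{hw} M. Herlihy and J. M. Wing. Linearizability: a correctness condition for concurrent objects. \emph{ACM TOPLAS} 12(3), 1990.
\bibitem{ks} P. C. Kanellakis and A. A. Shvartsman. Efficient parallel algorithms can be made robust. \emph{Distributed Computing} 5(4), 1992.
\bibitem{kps} Z. M. Kedem, K. V. Palem, and P. G. Spirakis. Efficient robust parallel computations. \emph{STOC}, 1990.
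\bibitem{kowalski} D. R. Kowalski and A. A. Shvartsman. Writing-all deterministically and optimally using a nontrivial number of asynchronous processors. \emph{ACM Trans. Algorithms} 4(3), 2008.
\bibitem{lno} M. G. Luby, J. Naor, and A. Orda. Tight bounds for dynamic storage allocation. \emph{SIAM J. Discrete Math.} 9(1), 1996.
\bibitem{malewicz} G. Malewicz. A work-optimal deterministic algorithm for the certified Write-All problem with a nontrivial number of asynchronous processors. \emph{SIAM J. Comput.} 34(4), 2005.
\bibitem{nbbs} R. Marotta, M. Ianni, A. Pellegrini, A. Scarselli, and F. Quaglia. A non-blocking buddy system for scalable memory allocation on multi-core machines. arXiv:1804.03436, 2018.
\bibitem{tlsf} M. Masmano, I. Ripoll, A. Crespo, and J. Real. TLSF: a new dynamic memory allocator for real-time systems. \emph{ECRTS}, 2004.
\bibitem{michael} M. M. Michael. Scalable lock-free dynamic memory allocation. \emph{PLDI}, 2004.
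\bibitem{robson74} J. M. Robson. Bounds for some functions concerning dynamic storage allocation. \emph{J. ACM} 21(3), 1974.
\bibitem{robson77} J. M. Robson. Worst case fragmentation of first fit and best fit storage allocation strategies. \emph{The Computer Journal} 20(3), 1977.
\bibitem{stellwag} P. Stellwag, J. Krainz, and W. Schr\"oder-Preikschat. A wait-free dynamic storage allocator by adopting the helping queue pattern. \emph{PDCN}, 2010.
\end{thebibliography}

\end{document}
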